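# The Cost of Reusing Control Barrier Functions: Optimal Library Exponents for Fully Actuated Systems with Norm-Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariances allow a Control Barrier Function (CBF) computed for one constraint to be reused for others. We determine how much must be precomputed for such reuse to match a reachability-based synthesis. We consider smooth, fully actuated systems of order $k\ge2$ that can be held at rest, with at least two position coordinates and inputs in a Euclidean ball. For every position constraint in a class, a library must certify each state of a compact set from which the system can stop within a fixed horizon with clearance $\varepsilon$. For constraints with a uniform cone condition, we construct one library of size polynomial in $1/\varepsilon$ such that the maximum of $\varepsilon^{-1/(2k)-o(1)}$ of its elements is a CBF certifying the state. If a single element must suffice, $\exp(\varepsilon^{-1/(2k)-o(1)})$ CBFs are enough. The exponent is half of that obtained by approximating all trajectories. Provided that sufficiently narrow cones are admitted and the compact set contains a neighborhood of a rest state, no compact finite-dimensional family of equivariances can improve it. For $k\ge3$, single convex obstacles already force this exponent. Without the cone condition, the optimal exponent is $1/k$.

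## I. Introduction

A Control Barrier Function (CBF) describes a forward control invariant set together with the inputs that keep the state in it [2]. Under input constraints, CBFs with large safe sets can be obtained through reachability analysis [3]. This computation is expensive, and its result is tied to one state constraint. It is therefore attractive to compute some CBFs in advance and to assemble from them a CBF for whichever constraint is met later.

Wiltz and Dimarogonas [1] developed such a synthesis for equivariant dynamics. A known CBF is moved along the symmetries of the system, and the maximum of its copies is a CBF for a new constraint that need not be symmetric. Related forms of reuse include families of hyperplane CBFs [4], CBFs in obstacle-relative coordinates [5], and collections of backup controllers [6], [7]. In motion planning, maneuver and funnel libraries serve the same purpose [8], [9]. The main concern of these works is the safety of the assembled object. In this paper, we ask how large a library must be to recover the safe set of a direct synthesis, and how much of this cost equivariances can remove.

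The general completeness guarantees known to us rest on approximating every trajectory of the system. This is the principle behind path dispersion [10], kinodynamic lattices [11] and the coverage bounds for flat systems in [12]. For CBFs, the closest result is [7, Thm. 1], by which a policy library contains a safe policy if its approximation error is small relative to the available clearance. Covering all curves with bounded $k$-th derivative to accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/k}))$ curves [13]. Such a cover is sufficient, but it need not be necessary: a library only has to contain some safe maneuver, however different from a given one. We are not aware of matching upper and lower bounds for this problem.

We make two contributions. Both concern smooth, fully actuated systems of order $k\ge2$ with norm-bounded inputs, position constraints, and states in a compact set that can be brought to rest within a fixed horizon with clearance $\varepsilon$.

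First, we construct a constraint-independent library of polynomial size from obstacle-free minimum-energy arcs. If the constraint satisfies a uniform cone condition, then $\varepsilon^{-1/(2k)-o(1)}$ elements form a CBF that certifies any such state. The constraint may be non-convex and have corners, and the maneuver may saturate the input.

Second, we show that this exponent is optimal when narrow cones and a neighborhood of a rest state are admitted. If $L$ transformed copies from a library of $N$ functions always suffice, then
$$L\,\log (N/\varepsilon)\ \ge\ c\,\varepsilon^{-1/(2k)} .$$
This holds for arbitrary library functions and every compact, finite-dimensional Lipschitz family of transformations. Together, the two results determine the trade-off between library size and number of copies at the level of exponents. The exponent does not depend on the number of position coordinates.

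Several ingredients are classical. We join invariant tubes by sequential composition [9], [14]. Replacing a collision-free path by obstacle-free optimal arcs goes back at least to [15]. The doubled approximation order of minimum-energy splines is known for the unconstrained interpolation of smooth functions [16], and our partition balances lengths and masses as in [17]. The new steps are to obtain the doubled order uniformly over non-smooth constraints, for nonlinear dynamics and saturated inputs, and to prove a lower bound against all invariant sets.

Section II fixes the setting, and Section III states the results. Section IV presents the synthesis, and Section V proves the lower bound. Section VI contains case studies, and Section VII concludes.

*Notation:* The Euclidean norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The standard unit vectors are $e_i$, and $\mathcal B_r(p)$ is an open ball. We write $|J|$ for the length of an interval, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the Lebesgue norms in time, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed data of a statement, and never on the accuracy, the constraint or the initial state. We write $a\asymp b$ if $ca\le b\le Ca$.

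## II. Background

Let $d\ge2$, $k\ge2$ and $n=kd$. The state is $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$, and $p=x_1$ is the position. The dynamics $\dot x=f(x,u)$ are
$$\dot x_j=x_{j+1}\quad(j<k),\qquad \dot x_k=F(x)+G(x)u,\tag{1}$$
with measurable inputs in $\mathcal U=\{u\in\mathbb R^d:\|u\|\le1\}$. The set of *rest states* is $\mathcal F=\{x:x_2=\dots=x_k=0\}$.

**Assumption 1.** The functions $F,G$ are smooth, $G(x)$ is invertible for all $x$, and $\|G(x)^{-1}F(x)\|<1$ on $\mathcal F$. Solutions exist for all $t\ge0$, and the set of states reachable from a bounded set in bounded time is bounded.

Throughout, we fix a horizon $T>0$ and a compact set $\mathcal X_0\subset\mathbb R^n$. A constraint is a function $h:\mathbb R^d\to\mathbb R$, and its admissible set is $\mathcal H=\{x:h(x_1)\ge0\}$. A set is *forward control invariant* if from each of its points some trajectory stays in it forever.

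Since (1) is affine in $u$ and $\mathcal U$ is compact and convex, all feasible optimal control problems below attain their optima. We use this fact and the maximum principle for free terminal states in their standard forms [18].

### A. Control Barrier Functions and Equivariances

**Definition 1** ([1, Def. 1]). Let $b:\mathbb R^n\to\mathbb R$ be locally Lipschitz with compact safe set $\{b\ge0\}\subseteq\mathcal D$. It is a *CBF in the Dini sense* on $\mathcal D$ if, for some extended class $\mathcal K$ function $\alpha$,
$$\sup_{u\in\mathcal U}db(x;f(x,u))\ge-\alpha(b(x))\qquad\forall x\in\mathcal D,$$
where $db(x;v)=\liminf_{s\downarrow0}\,(b(x+sv)-b(x))/s$.

The dynamics are *strongly equivariant* under a diffeomorphism $D$ if $f(D(x),D_u(u))=\frac{\partial D}{\partial x}(x)f(x,u)$ for a continuous, continuously invertible map $D_u$ of $\mathcal U$ onto itself. Then $D$ and $D^{-1}$ preserve trajectories, and hence forward control invariance. The synthesis in [1, Thm. 8] forms $\max_\sigma b(D(x;\sigma))$ over a family of equivariances.

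**Assumption 2.** A family of diffeomorphisms $D(\cdot;\sigma)$ of $\mathbb R^n$ is given, with $\sigma$ in a compact set $\mathcal P\subset\mathbb R^{n_\sigma}$. It contains the identity, and $D$ and $D^{-1}$ are locally Lipschitz in $(x,\sigma)$.

Families of equivariances are the intended case. Our results hold for every family satisfying Assumption 2.

### B. The Reachability-Based Value Function

The benchmark for a library is
$$H_T(x_0;h)=\max\Big\{\min_{t\in[0,T]}h(p(t))\ :\ x \text{ solves (1)},\ x(0)=x_0,\ x(T)\in\mathcal F\Big\},\tag{2}$$
with value $-\infty$ if the problem is infeasible. This is the value function used in [1], without its time penalty and with the rest states as terminal set.

**Definition 2** (Constraint classes). The class $\mathfrak H_0$ consists of all 1-Lipschitz functions $h$. For $\theta\in(0,1]$, the class $\mathfrak H_\theta$ consists of those $h\in\mathfrak H_0$ that satisfy the following *cone condition*: whenever $|h(p)|\le\theta$, there is a unit vector $e$ with $\langle e,\nabla h\rangle\ge\theta$ almost everywhere on $\mathcal B_\theta(p)$.

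The condition asks that locally some direction leads away from the obstacle. It holds, for some $\theta$, for the signed distance of any domain that has a compact boundary and is locally the epigraph of a Lipschitz function. Examples are bounded smooth domains, bounded convex polytopes with nonempty interior, and complements of finitely many disjoint convex bodies.

### C. The Adjoint Equation

Let $(x,u)$ be a trajectory on $J=[t_0,t_1]$, and let $A_j(t)$ be the derivative of $F+Gu$ with respect to $x_j$ along it. For a bounded forcing $w:J\to\mathbb R^d$, the adjoint equation is
$$\dot\lambda_1=-w-A_1^{\top}q,\qquad \dot\lambda_j=-\lambda_{j-1}-A_j^{\top}q\quad(2\le j\le k),\qquad q:=\lambda_k .\tag{3}$$

**Lemma 1.** Let $\lambda$ solve (3). The following hold with constants that are uniform for bounded $|J|$ and trajectories in a bounded set.

(a) There is a function $q_J$ with $q_J^{(k)}=(-1)^kw$ and
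$$\|q(s)-q_J(s)\|\le C\max_j\|A_j\|_\infty\int_s^{t_1}\|q\|\,dt .$$
If $\lambda(t_1)=0$, then $q_J(s)=\int_s^{t_1}\frac{(t-s)^{k-1}}{(k-1)!}\,w(t)\,dt$.

(b) Let $(x+z,u+v)$ be a second trajectory, and put $Z=\|z(t_0)\|+\|v\|_1$. Then $\|z\|_\infty\le CZ$ and
$$\Big|\int_J\langle q,G(x)v\rangle\,dt-\int_J\langle w,z_1\rangle\,dt-\big[\langle\lambda,z\rangle\big]_{t_0}^{t_1}\Big|\le C\|q\|_\infty Z^2 .$$

*Proof.* For (a), solve (3) without the terms $A_j^\top q$ and with the same value at $t_1$. Let $q_J$ be the last block of this solution, and integrate the difference of the two equations backward from $t_1$.

In (b), the first bound is Gronwall's inequality. Moreover, $\dot z_k=\sum_jA_jz_j+G(x)v+E$ with $\|E\|\le C(\|z\|^2+\|z\|\|v\|)$. Hence
$$\tfrac{d}{dt}\langle\lambda,z\rangle=-\langle w,z_1\rangle+\langle q,Gv\rangle+\langle q,E\rangle,$$
and integration gives the claim. ∎

## III. Libraries of Barrier Functions and Their Size

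**Definition 3** (Complete library). A *library* of size $N$ is a list of functions $b_1,\dots,b_N:\mathbb R^n\to\mathbb R$. It is *$(\varepsilon,L)$-complete* for a class $\mathfrak H$ if the following holds. For every $h\in\mathfrak H$ and $x_0\in\mathcal X_0$ with $H_T(x_0;h)\ge\varepsilon$, there are indices $i_l$ and parameters $\sigma_l\in\mathcal P$ such that
$$B(x)=\max_{1\le l\le L}b_{i_l}(D(x;\sigma_l))\tag{4}$$
has a forward control invariant safe set $\mathcal C=\{B\ge0\}$ with $x_0\in\mathcal C\subseteq\mathcal H$.

The library is chosen before the constraint. The number $L$ counts the copies needed to certify one state, and repetitions are allowed.

**Theorem 2** (Synthesis). Let Assumptions 1 and 2 hold, and fix $\theta\in(0,1]$ and $\beta>0$. For all sufficiently small $\varepsilon>0$, there is a library of size $N\le C\varepsilon^{-(8n+2)}$ that is

1. $(\varepsilon,L)$-complete for $\mathfrak H_\theta$ with $L\le C\varepsilon^{-1/(2k)-\beta}$;
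2. $(\varepsilon,L)$-complete for $\mathfrak H_0$ with $L\le C\varepsilon^{-1/k}$.

In both cases, the function (4) can be chosen as a CBF in the Dini sense on a neighborhood of its safe set. Moreover, for each $h\in\mathfrak H_0$ for which the set on the left is nonempty, a graph search in the library yields a single CBF $B_h$ with
$$\{x_0\in\mathcal X_0:H_T(x_0;h)\ge\varepsilon\}\subseteq\{B_h\ge0\}\subseteq\mathcal H.\tag{5}$$

**Theorem 3** (Lower bound). Let Assumptions 1 and 2 hold, and let $\mathcal X_0$ contain a neighborhood of a rest state. There are $\theta_0,c>0$ such that, for all sufficiently small $\varepsilon$ and all $L\ge1$:

1. every $(\varepsilon,L)$-complete library for $\mathfrak H_\theta$, $0<\theta\le\theta_0$, satisfies $L\log(N/\varepsilon)\ge c\,\varepsilon^{-1/(2k)}$;
2. every $(\varepsilon,L)$-complete library for $\mathfrak H_0$ satisfies $L\log(N/\varepsilon)\ge c\,\varepsilon^{-1/k}$.

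Completeness is only needed at one particular initial state. If $k\ge3$, the first bound only needs constraints whose obstacle $\{h<0\}$ is convex (and possibly unbounded).

**Corollary 4** (Optimal exponents). Under the premises of Theorem 3, let $\theta\in[0,\theta_0]$. Put $\gamma=1/(2k)$ if $\theta>0$, and $\gamma=1/k$ if $\theta=0$. Let $N^*(\varepsilon,L)$ be the least size of an $(\varepsilon,L)$-complete library for $\mathfrak H_\theta$. Then, for $0\le s<\gamma$,
$$\lim_{\varepsilon\downarrow0}\frac{\log\log N^*(\varepsilon,\lceil\varepsilon^{-s}\rceil)}{\log(1/\varepsilon)}=\gamma-s .$$

*Proof.* Theorem 3 gives the lower bound. For the upper bound, let $N_0,L_0$ be the size and number of copies in Theorem 2, whose proof uses only the identity transformation. The maxima of $\lceil L_0/L\rceil$ elements form an $(\varepsilon,L)$-complete library of size at most $N_0^{\lceil L_0/L\rceil}$. Since $\beta$ is arbitrary, the claim follows. ∎

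*Remark 1.* Suppose the library functions have forward control invariant safe sets and the dynamics are strongly equivariant. A state certified by a maximum of arbitrarily many copies is then certified by one of them. The synthesis in [1, Thm. 8] thus corresponds to $L=1$. Under the premises of Theorem 3, it needs $\exp(c\,\varepsilon^{-1/(2k)})$ precomputed CBFs, and no finite library is lossless. The construction from a continuum of slices in [1, Thm. 9] is not of the form (4), and Theorem 3 does not address it.

*Remark 2.* For $L=1$ and trivial $D$, the number $\log_2N^*$ counts the bits of information about the constraint needed to select a certificate. Theorem 3 therefore also bounds the code length of any CBF that depends on the environment only through a finite code, however it is computed.

*Remark 3.* Let $F$ and $G$ be independent of $p$, and admit all translations of $p$. The constraint classes are translation invariant. Hence the library of Theorem 2 for a compact slice $\mathcal X_0=\{0\}\times\mathcal Z_0$ serves all states in $\mathbb R^d\times\mathcal Z_0$. In this way, equivariance makes one finite library valid on an unbounded workspace.

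## IV. Synthesis from Obstacle-Free Arcs

This section proves Theorem 2. We work with a resolution $\eta\in(0,\varepsilon]$, which is set to a small fixed multiple of $\varepsilon$ at the end. No constant depends on $\eta$ or $\varepsilon$. We may assume $\beta<1$, and it suffices to obtain the bound with $3\beta$ in place of $\beta$.

### A. Construction of the Library

Let $\mathcal R$ be the bounded set reachable from $\mathcal X_0$ within time $T$. Cover it by $O(\eta^{-4n})$ closed grid cubes of side $\eta^4$ that meet it. Let $\mathcal T$ be a uniform grid on $[0,T]$ with step in $[\eta/2,\eta]$. For $t_0<t_1$ in $\mathcal T$ and cubes $\mathcal Q_0,\mathcal Q_1$, consider the obstacle-free problem
$$\min\int_{t_0}^{t_1}\|u\|^2dt\quad\text{s.t. (1)},\quad u(t)\in\mathcal U,\quad x(t_0)\in\mathcal Q_0,\quad x(t_1)\in\mathcal Q_1 .\tag{6}$$
Whenever it is feasible, fix a solution $(\tilde x,\tilde u)$, called an *arc*. Approximating $\tilde u$ in $\|\cdot\|_1$, also fix a trajectory $(\hat x,\hat u)$ with piecewise constant, right-continuous input and $\|\hat x-\tilde x\|_\infty\le\eta^4$.

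Choose a gain $K$ that stabilizes the chain of integrators, with closed-loop matrix $A_0$. Choose $P\succ0$ and $\alpha_0\in(0,1]$ with $A_0^\top P+PA_0\preceq-2\alpha_0P$, and write $\|x\|_P=\sqrt{x^\top Px}$. Let $\Lambda\ge1$ be a Lipschitz constant of $f(\cdot,u)$ in this norm on a fixed ball that contains the unit neighborhoods of all arcs. Each arc contributes the *arc function*
$$b(x)=\max_{t\in[t_0,t_1]}\big\{r(t)-\|x-\hat x(t)\|_P\big\},\qquad r(t)=\eta\,e^{\Lambda(t_0+2t)} .\tag{7}$$
Each point $x^\circ$ of an $\eta$-net of $\mathcal F\cap\mathcal R$ with $O(\eta^{-d})$ points contributes the *rest function*
$$b(x)=C_*\eta-\|x-x^\circ\|_P,\qquad C_*=e^{3\Lambda T}+(2+\sqrt T)\,\|P\|^{1/2}.\tag{8}$$
The library has $O(\eta^{-(8n+2)})$ elements.

The *successors* of the arc function with data $(t_0,t_1,\mathcal Q_0,\mathcal Q_1)$ are the arc functions with data of the form $(t_1,t_2,\mathcal Q_1,\mathcal Q_2)$. If $t_1=T$, they are the rest functions with $\|\hat x(T)-x^\circ\|\le(2+\sqrt T)\eta$. A subset of the library is *closed* if each of its arc functions has a successor in the subset.

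**Lemma 5.** For small $\eta$, the maximum $B$ of a nonempty closed subset is a CBF in the Dini sense on $\{B>-\eta/2\}$, with $\alpha(s)=\alpha_0s$. Its safe set is forward control invariant.

*Proof.* The function $B$ is Lipschitz, and its safe set is compact.

The term with $t=t_1$ in (7) is everywhere dominated by the initial term of a successor. For an arc successor, the radius increases by at least $\eta\Lambda(t_1-t_0)\ge\eta^2/2$, while the center moves by $O(\eta^4)$. For a rest successor, domination follows from the choice of $C_*$. Thus $B(x)$ is attained by a rest function or by a term of (7) with $t<t_1$. Let $B(x)>-\eta/2$.

If it is attained by such a term of (7), the input $\hat u(t)$ gives
$$dB(x;f(x,\hat u(t)))\ge2\Lambda r(t)-\Lambda\|x-\hat x(t)\|_P=\Lambda\big(r(t)+B(x)\big)\ge\eta/2\ge-\alpha_0B(x).$$

If it is attained by a rest function, then $x$ is $O(\eta)$-close to $x^\circ$. By Assumption 1 and compactness, the input $u=G(x)^{-1}(K(x-x^\circ)-F(x))$ is admissible. It gives $f(x,u)=A_0(x-x^\circ)$, so
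$$dB(x;f(x,u))\ge\alpha_0\|x-x^\circ\|_P\ge-\alpha_0B(x).$$

Finally, by Gronwall's inequality, the input $\hat u$ keeps a nonnegative term of (7) nonnegative up to time $t_1$, where a successor takes over. After finitely many arcs a rest function is reached, and the above feedback keeps it nonnegative forever. ∎

### B. A Regularized Safe Trajectory

Let $h\in\mathfrak H_\theta$ and $H_T(x_0;h)\ge\varepsilon$. An optimal trajectory in (2) may oscillate too much to be tracked by few arcs. We therefore replace it first.

Let $x^*\in\mathcal F\cap\mathcal R$ be its terminal state. Let $h_\eta$ be a mollification of $h$ at radius $\eta$, so that $|h_\eta-h|\le\eta$ and $\|\nabla h_\eta\|\le1$. Put $\phi=(\varepsilon-\eta-h_\eta)_+$. Among all trajectories from $x_0$, let $(x,u)$ minimize
$$\frac12\int_0^T\big(\|u\|^2+\eta^{-3}\phi(p)^2\big)\,dt+\frac12\eta^{-2}\|x(T)-x^*\|^2 .$$
The original trajectory has cost at most $T/2$. Moreover, $\phi(p(t))$ is uniformly Lipschitz in $t$ and vanishes at $t=0$, so $(\max_t\phi)^3\le C\int\phi^2dt\le C\eta^3$. Consequently,
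$$h(p(t))\ge\varepsilon-C\eta\quad\text{on }[0,T],\qquad\|x(T)-x^*\|\le\sqrt T\,\eta .\tag{9}$$

The maximum principle provides a solution of (3) with
$$w=\eta^{-3}\phi(p)\nabla h_\eta(p),\qquad\lambda(T)=-\eta^{-2}(x(T)-x^*),$$
such that $u(t)$ maximizes $\langle G^\top q,u\rangle-\|u\|^2/2$ over $\mathcal U$ for almost all $t$. With $\omega(t):=1+\|q(t)\|$, we have
$$\|w\|_\infty+\|\lambda\|_\infty\le C\eta^{-2},\qquad1\le\omega\le C\eta^{-2}.\tag{10}$$

We record two consequences. First, $G^\top q=\mu u$ with $\mu=\max\{1,\|G^\top q\|\}\asymp\omega$, and $\|u\|=1$ whenever $\mu>1$. For every $u'\in\mathcal U$, therefore,
$$\begin{aligned}-\langle q,G(u'-u)\rangle+\tfrac12\big(\|u'\|^2-\|u\|^2\big)&=\tfrac\mu2\|u'-u\|^2+\tfrac{\mu-1}2\big(\|u\|^2-\|u'\|^2\big)\\&\ge c\,\omega\,\|u'-u\|^2 .\end{aligned}\tag{11}$$
The factor $\omega$ comes from the curvature of $\mathcal U$.

Second, on every interval $J$ with $|J|\le\eta^\beta$ there is a unit vector $e$ with
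$$\langle e,w(t)\rangle\ge\theta\|w(t)\|\qquad\forall t\in J .\tag{12}$$
This is trivial if $w=0$ on $J$. Otherwise, choose $s\in J$ with $w(s)\ne0$. Then $-C\eta\le h(p(s))\le\varepsilon$, so for small $\varepsilon$ the cone condition applies at $p(s)$. It gives $\langle e,\nabla h_\eta\rangle\ge\theta$ on $\mathcal B_{\theta/2}(p(s))$, and this ball contains $p(J)$.

### C. Partition of the Horizon

The forcing $w$ may be large and concentrated, and $q$ may pass through zero. The next two lemmas use (12) to control both effects.

**Lemma 6.** The horizon splits into at most $C\eta^{-2\beta}$ intervals $J$ with $|J|\le\eta^\beta$ and $\max_J\omega\le C\min_J\omega$.

*Proof.* Start with $O(\eta^{-\beta})$ intervals of length at most $\eta^\beta$. Let $J$ be one of them, and put $\Omega=\max_J\omega$. Lemma 1(a) gives
$$\|q-q_J\|\le C\eta^\beta\Omega\quad\text{on }J.\tag{13}$$
With $e$ from (12), let $\mathcal E=\{e,e+\theta e_1,\dots,e+\theta e_d\}$, and put
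$$\Phi=1+\max_{v\in\mathcal E}|\langle v,q_J\rangle|\ \asymp\ 1+\|q_J\| .$$

For $v\in\mathcal E$ we have $\langle v,w\rangle\ge0$. Thus the $k$-th derivative of $\langle v,q_J\rangle$ does not change sign. A function whose derivative does not change sign is monotone, so it changes sign at most once. Applying this $k$ times splits $J$ into at most $2^k$ intervals on which $|\langle v,q_J\rangle|$ is monotone. On each interval of a common refinement, $\Phi$ is a maximum of monotone functions, so it is first nonincreasing and then nondecreasing. Hence $J$ splits into at most $C_0=C_0(k,d)$ intervals on which $\Phi$ is monotone.

For a sufficiently large constant $C_1$, (13) shows that $\omega\asymp\Phi$ wherever $\Phi\ge C_1\eta^\beta\Omega$. Cutting this part of $J$ at dyadic values of $\Phi$ gives, by (10), $O(\log(1/\eta))$ intervals of the required kind.

The remainder of $J$ consists of at most $C_0$ intervals. On them, $\omega\le C\eta^\beta\Omega\le\eta^{\beta/2}\Omega$. Repeat the procedure on each of these. By (10), nothing remains after $\lceil5/\beta\rceil$ rounds. The total number of intervals is at most $C\eta^{-\beta}C_0^{\lceil5/\beta\rceil}\log(1/\eta)\le C\eta^{-2\beta}$. ∎

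Write $\omega_I=\min_I\omega$. We call an interval $I$ *regular* if
$$|I|\le\eta^\beta,\qquad\max_I\omega\le C\omega_I,\qquad|I|^{2k-1}\int_I\|w\|\,dt\le C\eta\,\omega_I .\tag{14}$$
Subintervals of a regular interval are regular with the same constants.

**Lemma 7.** The horizon has a partition with knots in $\mathcal T$ into at most $C\eta^{-1/(2k)-3\beta}$ intervals, each of which is regular or has length at most $\eta$.

*Proof.* Take an interval $J$ from Lemma 6, and bisect it repeatedly toward both endpoints. This gives two end intervals of length at most $\eta$, and $O(\log(1/\eta))$ intervals $J'$ whose concentric triple $J''$ lies in $J$.

Choose a smooth $\chi\ge0$ supported in $J''$, with $\chi=1$ on $J'$ and $|\chi^{(k)}|\le C|J'|^{-k}$. Lemma 1(a) gives $\|q_J\|\le C\omega_J$ on $J$. By (12) and $k$ integrations by parts,
$$\theta\int_{J'}\|w\|\,dt\le\int\chi\,\langle e,w\rangle\,dt=\int\chi^{(k)}\langle e,q_J\rangle\,dt\le C\omega_J|J'|^{1-k}.$$

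Let $M=\lceil\eta^{-1/(2k)}\rceil$. Cut $J'$ into at most $2M$ intervals $I$, each carrying at most the fraction $1/M$ of both its length and its integral of $\|w\|$. Then
$$|I|^{2k-1}\int_I\|w\|\,dt\le CM^{-2k}|J'|^k\omega_J\le C\eta\,\omega_I,$$
so each $I$ is regular. The number of intervals is as claimed.

Finally, replace each knot outside $\mathcal T$ by its two neighbors in $\mathcal T$. This at most doubles the number of knots. Each new interval is a grid step or a subinterval of an old interval. ∎

### D. Replacing the Trajectory by Arcs

**Lemma 8.** Let $I=[t_0,t_1]$ have endpoints in $\mathcal T$. Let $\tilde x$ be the arc (6) for cubes containing $x(t_0)$ and $x(t_1)$. If $I$ is regular or $|I|\le\eta^{1/k}$, then $\|\tilde x_1-p\|\le C\eta$ on $I$. In the second case, $x$ may be any trajectory from $\mathcal X_0$.

*Proof.* The arc exists because $x$ itself is feasible in (6). Put $z=\tilde x-x$, $v=\tilde u-u$, $\tau=|I|$ and $S=\int_I\|v\|\,dt$. At both endpoints, $\|z\|\le C\eta^4$.

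If $\tau\le\eta^{1/k}$, the claim follows from Taylor's formula, because $z_1^{(k)}$ is bounded.

Let $I$ be regular. Lemma 1(b) gives $\|z_k\|\le C(\eta^4+S)$. Integrating $k-1$ times,
$$\|z_1\|\le C(\eta^4+\tau^{k-1}S).\tag{15}$$
Integrate (11) with $u'=\tilde u$. The energy difference is nonpositive, since $\tilde u$ is optimal in (6). By the Cauchy–Schwarz inequality, Lemma 1(b), (10), (14) and (15),
$$\begin{aligned}c\,\omega_I\frac{S^2}{\tau}&\le-\int_I\langle q,Gv\rangle\,dt\\&\le C\eta^2+C(\eta^4+\tau^{k-1}S)\int_I\|w\|\,dt+C\omega_I(\eta^4+S)^2\\&\le C\eta^2+C\eta\,\omega_I\tau^{-k}S+C\omega_IS^2 .\end{aligned}$$
Since $\tau\le\eta^\beta$, the last term can be absorbed on the left. Dividing by $\omega_I\ge1$ and multiplying by $\tau^{2k-1}\le1$ gives
$$(\tau^{k-1}S)^2\le C\eta^2+C\eta\,(\tau^{k-1}S).$$
Thus $\tau^{k-1}S\le C\eta$, and (15) proves the claim. ∎

*Proof of Theorem 2.* For $h\in\mathfrak H_\theta$, use the trajectory of Section IV-B and the partition of Lemma 7. For $h\in\mathfrak H_0$, use an optimal trajectory in (2) and a grid partition into $O(\eta^{-1/k})$ intervals of length at most $\eta^{1/k}$. In both cases, (9) holds.

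At each knot, choose one cube containing the state. Select the corresponding arc functions, and a rest function with $\|x^\circ-x^*\|\le\eta$. By (9), this subset is closed, so Lemma 5 applies to its maximum $B$. The first arc starts within $O(\eta^4)$ of $x_0$, and hence $B(x_0)\ge0$.

By Lemma 8 and (7)–(9), the position of every state in $\{B\ge0\}$ is within $C\eta$ of $p([0,T])$. Therefore $h\ge\varepsilon-C_2\eta$ on this set, for a constant $C_2\ge1$. The choice $\eta=\varepsilon/C_2$ proves both completeness statements.

For (5), discard all library elements whose safe sets are not contained in $\mathcal H$. Then repeatedly discard arc functions that have no remaining successor. The result is a closed subset that contains each of the subsets selected above. By Lemma 5, its maximum is the required CBF $B_h$. ∎

## V. Limits of the Equivariance-Based Synthesis

We now prove Theorem 3. We construct many constraints that can each be satisfied from one initial state, although no trajectory comes close to satisfying two of them.

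### A. Counting Certificates

**Lemma 9.** Let $x_0\in\mathcal X_0$, and let $h_a\in\mathfrak H$, $a\in\mathcal A$, satisfy $H_T(x_0;h_a)\ge\varepsilon$, where $\varepsilon\le1/2$. Suppose that, for $a\ne a'$, no trajectory from $x_0$ satisfies both $h_a\ge-\varepsilon$ and $h_{a'}\ge-\varepsilon$ on $[0,T]$. Then every $(\varepsilon,L)$-complete library for $\mathfrak H$ satisfies $\log|\mathcal A|\le CL\log(N/\varepsilon)$.

*Proof.* By Assumption 2, we can divide $\mathcal P$ into at most $(C/\varepsilon)^{n_\sigma}$ cells such that
$$\|D^{-1}(D(x;\sigma);\sigma')-x\|\le\varepsilon$$
for $x\in\mathcal R$ and $\sigma,\sigma'$ in the same cell. For each $a$, choose a certificate (4) with safe set $\mathcal C_a$. Record its $L$ indices and the cells of its $L$ parameters.

Suppose $a\ne a'$ have the same record. Then every point of $\mathcal C_a\cap\mathcal R$ lies within $\varepsilon$ of $\mathcal C_{a'}$. A trajectory from $x_0$ that stays in $\mathcal C_a$ thus satisfies $h_a\ge0$ and $h_{a'}\ge-\varepsilon$ on $[0,T]$, a contradiction. Hence $|\mathcal A|\le(N(C/\varepsilon)^{n_\sigma})^L$. ∎

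### B. Constraints Generated by Trajectories

*Rescaling.* Let $x^r$ be a rest state in the interior of $\mathcal X_0$, and put $G_0=G(x^r)$. For a small $\ell>0$, substitute $\ell t$ for the time and $x_1^r+\ell^kG_0p$ for the position. We keep the notation of (1) for the rescaled system. On bounded sets,
$$F=f_0+O(\ell),\qquad G=I+O(\ell),\qquad A_j=O(\ell),$$
where $f_0=G_0^{-1}F(x^r)$ is computed in the original coordinates. Put $\zeta=(1-\|f_0\|)/2>0$. For small $\ell$, every curve with $\|p^{(k)}\|\le\zeta$ whose state stays in a given bounded set is a trajectory.

We choose a large number $V$, and then $\ell$ small depending on $V$. Both are independent of $\varepsilon$. Constants may depend on $V$, except those in terms written $O(1/V)$. Let $x_0$ be the initial state of the curve
$$p^0(t)=Vt\,e_1\quad(k=2),\qquad p^0(t)=Vt\,e_1-\tfrac12Vt^2e_2\quad(k\ge3).$$
For small $\ell$, this state belongs to $\mathcal X_0$. On $[0,2]$, every trajectory from it satisfies $\|p^{(k)}\|\le3$, and thus $\|(p-p^0)^{(j)}\|\le6$ for $j\le k$.

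Let $\xi,y$ be the first two coordinates of $p$. Since $|\dot\xi-V|\le6$, the curve $(\xi,y)$ is a graph $y=Y_u(\xi)$ with uniformly Lipschitz derivative. It reaches $\xi=V$ at a time $t_*=1+O(1/V)$. Its slope $m=\dot y/\dot\xi$ satisfies $m(0)=0$, $|m|\le3$ and
$$\dot m=(\ddot y-m\ddot\xi)/\dot\xi .\tag{16}$$
For $k\ge3$, this gives $\dot m\le-1/2$. For $k=2$, we have $m=O(1/V)$.

*Stopping.* Each of these trajectories can be continued to rest with $\xi$ nondecreasing. To see this, let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. Let $\pi$ be the Taylor polynomial of degree $k-1$ of $p-p^0$ at $t=2$.

First follow $p^0(t)+\chi((t-2)/T_1)\pi(t)$ for a time $T_1$. The $k$-th derivative is $O(1/T_1)$, so it is at most $\zeta$ for some $T_1$ independent of $V$. For large $V$, we also have $\dot\xi\ge V/2$ during this stage. Then use the velocity $\chi((t-2-T_1)/T_2)\,\dot p^0(t)$ for a time $T_2$. Since $\dot p^0$ has degree at most $k-2$, we again have $\|p^{(k)}\|\le\zeta$ for large $T_2$. For small $\ell$, the whole maneuver is admissible and lasts at most $T$ in the original time.

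After $t=2$, the coordinate $y$ stays bounded and $\xi\ge3V/2$. Hence there is a constant $\kappa\ge3$ with
$$|y(t)-Y_u(V)|\le\kappa\,(\xi(t)-V)\qquad\forall t\ge t_* .$$

*Constraints.* Let $\bar Y_u$ equal $Y_u$ on $[0,V]$, extended by its endpoint values. Define
$$\begin{aligned}h_u(p)&=\varepsilon+c_1\big(y-\bar Y_u(\xi)+\kappa(\xi-V)_+\big),\\ h_u^\circ(p)&=\varepsilon+c_1\big(-|y-\bar Y_u(\xi)|+\kappa(\xi-V)_+\big).\end{aligned}\tag{17}$$
Once $\ell$ is fixed, choose $c_1>0$ so that both functions are 1-Lipschitz in the original coordinates. The stopping maneuver shows that $H_T(x_0;\cdot)\ge\varepsilon$ for both.

The function $h_u$ increases at a fixed rate $\theta_0>0$ in the original direction $G_0e_2$. Thus $h_u\in\mathfrak H_\theta$ for all $\theta\le\theta_0$. For $k\ge3$, the function $\bar Y_u(\xi)-\kappa(\xi-V)_+$ is concave, so the obstacle $\{h_u<0\}$ is convex.

### C. Incompatible Optimal Maneuvers

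For a bounded weight $\rho$ on $[0,V]$, define
$$\mathcal J_\rho(u)=\int_0^V\rho(\xi)\,Y_u(\xi)\,d\xi,\qquad\Psi(\rho)=\max_u\mathcal J_\rho(u).$$
Divide $[0,V/2]$ into $M$ equal cells. Let $\psi_j$ be $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. For $a\in\{-1,1\}^M$, put $\rho_a=2+\sum_ja_j\psi_j$. The next lemma implies that no trajectory is nearly optimal for two sufficiently different weights.

**Lemma 10.** For suitable $V,\ell$ and all large $M$, the following holds. If $a,a'$ differ in at least $M/4$ entries, then
$$\Psi(\rho_a)+\Psi(\rho_{a'})-2\Psi\Big(\frac{\rho_a+\rho_{a'}}2\Big)\ge cM^{-2k}.$$

*Proof.* Put $\bar\rho=(\rho_a+\rho_{a'})/2$ and $\Delta=(\rho_a-\rho_{a'})/2$. Then $1\le\bar\rho\le3$. Let $\bar u$ maximize $\mathcal J_{\bar\rho}$. All coefficients below are evaluated along its trajectory.

**Step 1: First variation.** Let $\bar u+v$ be admissible, with state deviation $z$. Denote the deviations of $\xi,y$ by $z^\xi,z^y$. The perturbed graph passes through $(\xi+z^\xi,y+z^y)$ with slope $m+O(\|z\|)$, and its derivative is Lipschitz. Hence
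$$Y_{\bar u+v}(\xi(t))-y(t)=z^y(t)-m(t)z^\xi(t)+O(\|z\|_\infty^2).$$
Put $\nu=\dot\xi\,(e_2-me_1)$. Let $\lambda^\rho$ solve (3) with $w=\rho(\xi)\nu$ and $\lambda^\rho(t_*)=0$, and let $q^\rho$ be its last block. This depends linearly on $\rho$. A change of variables and Lemma 1(b) give, uniformly for $|\rho|\le3$,
$$\mathcal J_\rho(\bar u+v)-\mathcal J_\rho(\bar u)=\int_0^{t_*}\langle G^\top q^\rho,v\rangle\,dt+O(\|v\|_1^2).\tag{18}$$

**Step 2: Nondegeneracy.** Write $\bar q=q^{\bar\rho}$. Lemma 1(a) and Gronwall's inequality yield
$$\bar q(s)=\int_s^{t_*}\frac{(t-s)^{k-1}}{(k-1)!}\,\bar\rho(\xi(t))\,\nu(t)\,dt+O\big(\ell\,(t_*-s)^k\big).\tag{19}$$
The second coordinate of the integral is at least $c(t_*-s)^k$. For small $\ell$, therefore, $\bar q\ne0$ on $[0,t_*)$, and $\|\bar q\|\ge c$ on $[0,3/4]$. Optimality and (18) imply
$$\bar u=G^\top\bar q/\|G^\top\bar q\|\quad\text{a.e. on }[0,t_*).\tag{20}$$

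For $k=2$, (19) and (20) give $\bar u=e_2+O(1/V)+O(\ell)$. Then $\ddot y\ge\zeta$, and (16) gives $\dot m\ge c$. Thus, for every $k\ge2$, the derivative $\dot m$ has a fixed sign and $|\dot m|\ge c$ on $[0,t_*]$.

Let $v\wedge v'$ be the determinant formed from the first two coordinates of two vectors. Since $\nu(t)\wedge\nu(s)=\dot\xi(t)\dot\xi(s)(m(s)-m(t))$, equation (19) shows that, for small $\ell$,
$$|\bar q(s)\wedge\nu(s)|\ge c\qquad\forall s\in[0,3/4].\tag{21}$$
We now fix $V$ and $\ell$. Neither depends on $M,a,a'$.

**Step 3: Derivative bounds.** On $[0,3/4]$, the derivatives of $x$, $\bar q$ and the $A_i$ up to order $k$ are bounded independently of $M$.

Indeed, $x$ and $\lambda^{\bar\rho}$ are uniformly Lipschitz. Suppose $x$ and $\bar q$ have $j$ bounded derivatives. By (20), so do $\bar u$ and all $A_i$. If $j<k$, equation (3) shows successively that $\lambda_i^{\bar\rho}$ has $\min\{i,j+1\}$ bounded derivatives. Hence $\bar q$ has $j+1$ bounded derivatives, and by (1) so does $x$. This proves the claim by induction.

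The primitive of $\Delta$ is $O(1/M)$. In the variation-of-constants formula for $\lambda^\Delta$, the factor multiplying $\Delta(\xi)\dot\xi$ is uniformly Lipschitz. One integration by parts therefore gives $\lambda^\Delta=O(1/M)$.

Now differentiate $q^\Delta$ repeatedly using (3). For $j<k$, its $j$-th derivative is $(-1)^j\lambda^\Delta_{k-j}$ plus a combination of later blocks, whose coefficients are polynomials in the $A_i$ and their first $j-1$ derivatives. The forcing first appears in the $k$-th derivative. Hence, on $[0,3/4]$,
$$(q^\Delta)^{(j)}=O(1/M)\quad(j<k),\qquad(q^\Delta)^{(k)}=(-1)^k\Delta(\xi)\,\nu+O(1/M).$$

**Step 4: The two adjoints are not parallel.** Put $W=\bar q\wedge q^\Delta$. By Step 3 and the product rule,
$$W^{(k)}=(-1)^k\Delta(\xi)\,(\bar q\wedge\nu)+O(1/M).$$
There are at least $M/4$ disjoint intervals $I\subset[0,3/4]$ with $|I|\asymp1/M$ on which $\Delta(\xi)=1$. For large $M$, (21) shows that on each of them $W^{(k)}$ has a fixed sign and modulus at least $c$. Testing with a fixed smooth nonnegative bump, rescaled to a function $\chi_I$ supported in $I$, gives
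$$c|I|\le\Big|\int\chi_IW^{(k)}dt\Big|=\Big|\int\chi_I^{(k)}W\,dt\Big|\le C|I|^{1/2-k}\Big(\int_IW^2dt\Big)^{1/2}.$$
Summing over these intervals yields $\int_0^{3/4}W^2dt\ge cM^{-2k}$.

**Step 5: Improving both objectives.** On $[0,3/4]$, let $g$ be the component of $G^\top q^\Delta$ orthogonal to $\bar u$. By (20), $q^\Delta-G^{-\top}g$ is parallel to $\bar q$. Thus $|W|\le C\|g\|$, and $\|g\|_2^2\ge cM^{-2k}$.

For $s>0$, let $u_\pm=(\bar u\pm sg)/\|\bar u\pm sg\|$ on $[0,3/4]$, and let $u_\pm=\bar u$ afterwards. These inputs are admissible, and $u_\pm-\bar u=\pm sg+O(s^2\|g\|^2)$. We have $\langle G^\top\bar q,g\rangle=0$ and $\langle G^\top q^\Delta,g\rangle=\|g\|^2$. Therefore (18) gives
$$\Psi(\bar\rho\pm\Delta)\ge\mathcal J_{\bar\rho\pm\Delta}(u_\pm)\ge\mathcal J_{\bar\rho\pm\Delta}(\bar u)+(s-Cs^2)\|g\|_2^2 .$$
Fix a small $s$ and add the two inequalities. Since $\mathcal J_{\bar\rho+\Delta}(\bar u)+\mathcal J_{\bar\rho-\Delta}(\bar u)=2\Psi(\bar\rho)$, the lemma follows. ∎

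### D. Proof of Theorem 3

*Part 1.* By Hoeffding's inequality, at most the fraction $e^{-M/8}$ of $\{-1,1\}^M$ differs from a given vector in fewer than $M/4$ entries. The greedy Gilbert–Varshamov selection thus gives a set $\mathcal A$ of at least $e^{M/8}$ vectors, any two of which differ in at least $M/4$ entries.

For $a\in\mathcal A$, let $u_a$ maximize $\mathcal J_{\rho_a}$, and let $h_a=h_{u_a}$ as in (17). Suppose that, for some $a\ne a'$, a trajectory with input $u$ satisfies $h_a\ge-\varepsilon$ and $h_{a'}\ge-\varepsilon$. Then
$$Y_u\ge\max\{Y_{u_a},Y_{u_{a'}}\}-2\varepsilon/c_1\quad\text{on }[0,V].$$
Since the weights are positive,
$$\Psi(\rho_a)+\Psi(\rho_{a'})\le\mathcal J_{\rho_a}(u)+\mathcal J_{\rho_{a'}}(u)+C\varepsilon\le2\Psi\Big(\frac{\rho_a+\rho_{a'}}2\Big)+C\varepsilon .$$
This contradicts Lemma 10 if $M=\lfloor c_2\varepsilon^{-1/(2k)}\rfloor$ with $c_2$ small. Lemma 9 now gives the first bound. Section V-B showed that the obstacles are convex for $k\ge3$.

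*Part 2.* Fix a nonzero smooth function $\chi_0$ supported in $(0,1)$ with $|\chi_0^{(k)}|\le\zeta$. For $a\in\{-1,1\}^M$, the curve
$$p^a(t)=p^0(t)+M^{-k}\sum_{j=1}^Ma_j\,\chi_0(Mt-j+1)\,e_2\tag{22}$$
is a trajectory from $x_0$. Any two of the resulting graphs differ by at least $cM^{-k}$ somewhere on $[0,V]$.

Use the constraints $h^\circ$ in (17) generated by these trajectories. A trajectory that satisfies one of them up to $\varepsilon$ stays within $2\varepsilon/c_1$ of the corresponding graph over $[0,V]$. For $M=\lfloor c_3\varepsilon^{-1/k}\rfloor$ with $c_3$ small, no trajectory can do so for two of them. Lemma 9 with $|\mathcal A|=2^M$ gives the second bound. ∎

## VI. Case Studies

Throughout this section, $\mathcal X_0$ contains a neighborhood of a rest state, Assumption 2 holds, and $\theta>0$ is sufficiently small.

### A. Mechanical Systems

Consider $\mathsf M(p)\ddot p+\mathsf C(p,\dot p)\dot p+\mathsf g(p)=\Gamma u$ with $\|u\|\le1$, smooth coefficients, and $\Gamma$ invertible. At rest, the inequality in Assumption 1 reads $\|\Gamma^{-1}\mathsf g(p)\|<1$. It states that gravity can be compensated with some reserve.

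Under Assumption 1, the least size of a library with $L=1$ is $\exp(\varepsilon^{-1/4+o(1)})$ for $\mathfrak H_\theta$, and $\exp(\varepsilon^{-1/2+o(1)})$ for $\mathfrak H_0$. This includes the double integrator with norm-bounded acceleration. Although that system is equivariant under all rigid motions, its exponents equal those of a mechanism without any symmetry.

### B. Jerk- and Snap-Limited Vehicles

For $p^{(3)}=u$ and $p^{(4)}=u$ with $\|u\|\le1$, the exponents for $\mathfrak H_\theta$ are $1/6$ and $1/8$. Thus $L$ elements of a library of polynomial size achieve the accuracies $L^{-6+o(1)}$ and $L^{-8+o(1)}$, and these orders are optimal. Without the cone condition, the optimal orders are $3$ and $4$. The lower bounds for $\mathfrak H_\theta$ already hold for a single convex obstacle.

### C. Box-Constrained Inputs

The curvature of the input set cannot be dropped from the first part of Theorem 2.

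**Proposition 11.** For $p^{(k)}=u$ with $u\in[-1,1]^d$, $d\ge3$ and $k\ge2$, the conclusion of Corollary 4 holds for $\mathfrak H_\theta$ with $\gamma=1/k$.

*Proof.* The proof of the second part of Theorem 2 does not use (11), so it applies to the cube and gives the upper bound.

For the lower bound, proceed as in Section V-B with $p^0(t)=Vte_1$. Use $u_1=-1$ and $u_3=1$, and let the second coordinate consist of the bumps in (22). Denote the third position coordinate by $y'$. Along these trajectories, $y=Y_a(\xi)$ and $y'=Z(\xi)$, where $Z$ is nondecreasing and independent of $a$.

Every trajectory from $x_0$ satisfies $\xi(t)\ge Vt-t^k/k!$ and $y'(t)\le t^k/k!$. Hence it satisfies $y'\le Z(\xi)$ while $\xi\le V$. With constant extensions as before and $\kappa$ enlarged, put
$$h_a=\varepsilon+c_1\big(y'-\bar Z(\xi)-|y-\bar Y_a(\xi)|+\kappa(\xi-V)_+\big).$$
These constraints increase at a fixed rate along $e_3$, so they belong to $\mathfrak H_\theta$. They also satisfy $H_T(x_0;h_a)\ge\varepsilon$. Along any trajectory, $h_a\ge-\varepsilon$ forces $|y-Y_a(\xi)|\le2\varepsilon/c_1$ on $[0,V]$. The argument in Part 2 of Section V-D now applies. ∎

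## VII. Conclusion

We determined the exponents that govern the reuse of CBFs for smooth, fully actuated systems with norm-bounded inputs, measured against stopping within a fixed horizon. Under a uniform cone condition on the position constraint, obstacle-free minimum-energy arcs attain the exponent $1/(2k)$. When narrow cones and a neighborhood of a rest state are admitted, no library attains a smaller one, whichever compact finite-dimensional family of equivariances is used. The exponent doubles without the cone condition, and also for integrator chains with box-constrained inputs in dimension at least three.

The upper and lower bounds on $L\log(N/\varepsilon)$ differ by a factor $\varepsilon^{-o(1)}$. The degree of the polynomial library size grows with the state dimension and has not been optimized. Underactuated systems, including the bicycle model treated in [1], are not covered.

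## References

[1] A. Wiltz and D. V. Dimarogonas, "Leveraging equivariances and symmetries in the control barrier function synthesis," arXiv:2509.04399, 2025.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier-value functions for safety-critical control," in *Proc. IEEE CDC*, 2021.

[4] M. Trende and P. Ögren, "Least restrictive hyperplane control barrier functions," arXiv:2510.18643, 2025.

[5] N. J. Bhave and P. Khound, "Transferable neural CBFs via generalized closure," arXiv:2611.20929, 2026.

[6] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536, 2026.

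[7] T. Kim, H. Okamoto, B. Hoxha, G. Fainekos, and D. Panagou, "Policy library CBF: Finite-horizon safety at runtime via parallel rollouts," arXiv:2605.16588, 2026.

[8] E. Frazzoli, M. A. Dahleh, and E. Feron, "Maneuver-based motion planning for nonlinear systems with symmetries," *IEEE Trans. Robot.*, vol. 21, no. 6, 2005.

[9] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," *Int. J. Robot. Res.*, vol. 36, no. 8, 2017.

[10] C. Green and A. Kelly, "Optimal sampling in the space of paths: Preliminary results," Tech. Rep., Robotics Institute, Carnegie Mellon University, 2006.

[11] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, no. 5, 1993.

[12] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, 1959.

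[14] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, no. 6, 1999.

[15] P. Jacobs and J. Canny, "Planning smooth paths for mobile robots," in *Proc. IEEE ICRA*, 1989.

[16] M. H. Schultz and R. S. Varga, "L-splines," *Numer. Math.*, vol. 10, 1967.

[17] M. Sh. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sbornik*, vol. 2, no. 3, 1967.

[18] L. Cesari, *Optimization: Theory and Applications*. Springer, 1983.
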